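# Is an Efficient Nature Enough? Forecast Testing Against Unbounded Charlatans

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can we expose an ignorant forecaster of unlimited computing power, if all we assume about Nature is that it is efficient? By Sandroni's theorem, a test that passes the true forecasts of every Nature can also be passed in ignorance. Earlier computational escapes from this theorem bound the forecaster. We bound only Nature: the test must pass the true forecasts of every polynomial-size Nature without hidden state.

From any one-way function secure against circuits, we construct an efficient test of this kind, together with an efficiently samplable class of Natures on which it fails every uninformed forecaster. For samplable classes, one-way functions are also necessary. For arbitrary classes, such an efficient test exists if and only if some language in PSPACE needs superpolynomial circuits at all large input lengths.

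We then consider samplable classes whose parameter can be estimated efficiently in hindsight. Here one likelihood test, with logarithmic advice, works whenever any test does. If the estimator works for every parameter and public-coin collision-resistant hashing exists, a short prefix makes the class testable with strong soundness.

**Keywords:** Forecast testing; one-way functions; inaccessible entropy

## 1. INTRODUCTION

Each morning for $n$ days, a forecaster announces a probability of rain. Afterwards a test reads the forecasts and the weather, and gives a verdict. The test is *complete* if it passes a forecaster who reports Nature's true probabilities. It is *sound* for a class of Natures if, when Nature is drawn at random from the class, it fails every forecaster who knows only the class.

Sandroni [San03] showed that these requirements conflict. A charlatan can forecast according to the Bayesian mixture of the class. That mixture could itself have been Nature, so a complete test must let him through. Two ways around this obstacle have received much attention.

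**Restricting the forecaster.** Fortnow and Vohra [FV09] gave complete tests that force a charlatan to factor integers or to solve PSPACE-hard problems. Hu and Shmaya [HS13] defeat computable charlatans over an infinite horizon. Chung, Lui and Pass [CLP13] insisted that an informed forecaster should pass efficiently. They therefore modeled Nature as an efficient algorithm with no hidden state, which maps the past weather to the next probability. They proved that an efficient charlatan exists when Nature has a fixed polynomial running time and $O(\log n)$ bits of advice. They also noted that the ideas of [FV09] defeat efficient charlatans once the advice is polylogarithmic.

**Restricting the law of Nature.** One can instead demand completeness only for processes with some statistical structure, such as biased processes [OS09, CLP13] or learnable ones [ASSW10]. Stewart [Ste11] compares the forecaster's likelihood with that of a Bayesian tester. Pomatto [Pom21] characterizes the testable sets of processes and shows that such comparisons are optimal. These tests resist unbounded charlatans, at the price of a substantive assumption about the weather. For example, the sound test of [CLP13] fails the true forecasts of a fair coin.

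### 1.1 Bounding Nature Instead of the Forecaster

The model of [CLP13] suggests a third possibility, which to our knowledge has not been studied. We leave the forecaster unrestricted and assume only that Nature is efficient.

**Definition 1 (Computational completeness (Informal)).** *A test is computationally complete if it passes the true forecasts of every Nature computed by polynomial-size circuits.*

This looks too mild a relaxation to help. Efficient Natures include the fair coin and every fixed sequence of outcomes. Up to rounding, they are closed under mixtures of polynomially many members. Indeed, the impossibility theorem of [CLP13] uses only computational completeness (see their footnote 7). Nevertheless, the relaxation suffices once the class has a long enough unknown parameter. Throughout, cryptographic assumptions are against polynomial-size circuits.

**Theorem 1 (Informally stated).** *An efficient, computationally complete test that is sound against unbounded forecasters, for some efficiently samplable class of Natures, exists if and only if one-way functions exist. Both errors can be made $2^{-n^{1-\gamma}}$, for any constant $\gamma>0$.*

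Without samplability, the right assumption is a worst-case one.

**Theorem 2 (Informally stated).** *Such a test exists for some class of efficient Natures, samplable or not, if and only if some language in PSPACE needs superpolynomial circuits at all large input lengths.*

**Our approach.** Suppose the weather spells out $(f(z),z)$, where $f$ is one-way and $z\in\{0,1\}^k$ is Nature's parameter. By counting alone, an uninformed forecaster rarely gives this string likelihood much above $2^{-k}$.

An efficient Nature that produces such a string must give it far *higher* likelihood. Otherwise it would be choosing $f(z)$ nearly at random, one day at a time, and then supplying a preimage. Our test therefore rejects when a string of this form appears and the forecaster was as surprised as an outsider would be. Cryptography enters only in the proof of completeness.

The generator $(f(z),z)$ and its entropy gap come from the theory of inaccessible entropy [HRVW09, ACHV19]. A related limitation of autoregressive models appears in [LJL+21]. We measure the gap by Hellinger affinity, which turns directly into error bounds for a likelihood comparison of the kind used in [Ste11, Pom21]. For Theorem 2 we write an interactive proof into the weather, as in [FV09], and use the PSPACE puzzle of Pass and Venkitasubramaniam [PV20]. In our reduction Nature plays the prover.

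### 1.2 Which Classes Can Be Tested?

The classes above are built for the purpose, so we next ask about a given class. Call a samplable class *identifiable* if its parameter can be recovered efficiently from all $n$ outcomes.

**Theorem 3 (Informally stated).** *For an identifiable class, exactly one of the following holds.*

- *No computationally complete test, efficient or not, is sound even against efficient forecasters.*
- *An explicit efficient likelihood test, with $O(\log n)$ bits of advice, is computationally complete and sound against unbounded forecasters.*

In the second case, inverting the test's threshold makes it complete for all Natures and sound against efficient forecasters. So for identifiable classes, bounding Nature and bounding the forecaster are equally useful, and bounding both gains nothing.

The second case holds whenever some initial stretch of the weather determines the parameter statistically but hides it computationally. (Montanari and Vu [MV25] use such gaps to obstruct diffusion samplers.) Given one-way functions, it also holds for suitable perturbations of any uniform efficient theory, of size $n^{\gamma-1/2}$ per day.

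### 1.3 Towards Proofs of Knowledge

The strongest notion in [CLP13] is *strong soundness*, which requires that whoever passes has made accurate forecasts. Their impossibility argument applies already to the class of all fixed weather sequences, and their positive result assumes independent trials. We show that an efficient Nature can be made to commit to its parameter instead.

**Theorem 4 (Informally stated).** *Assume public-coin collision-resistant hashing. Take an identifiable class whose estimator works for every parameter. After adding a suitable prefix of $O(n^{2\gamma})$ days to its members, the class has an efficient, computationally complete test that is strongly sound against unbounded forecasters, with accuracy $O(n^{(\gamma-1)/2})$. Here $\gamma>0$ is arbitrarily small.*

### 1.4 Outline of Our Results

Section 2 fixes the model. Sections 3, 4, 5 and 6 contain the formal versions and proofs of Theorems 1, 2, 3 and 4, in that order.

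## 2. PRELIMINARIES AND DEFINITIONS

Outcomes are bits, and forecasts are dyadic rationals in $[0,1]$ written in binary. A *nature* for $n$ days is a function $N$ that maps each history $u\in\{0,1\}^{<n}$ to the probability $N(u)$ that the next outcome is 1. We write $N[o]$ and $N[E]$ for the probabilities it gives to a sequence $o$ and an event $E$.

The *size* of a nature is its circuit size. A sequence of natures, one for each $n$, is *efficient* if its size is polynomial in $n$. These are the non-uniform polynomial-time natures of the simple model in [CLP13]. We often use the fact that an efficient nature can be run efficiently from any history, even one of probability zero.

A *forecaster* is an arbitrary randomized strategy that announces $p_i$ after seeing $o_{<i}$. It is *efficient* if it is computed by polynomial-size randomized circuits. Once its coins are fixed, a forecaster is a function of the history, so we may regard it as a nature. The *canonical forecaster* $P_N$ announces $N(o_{<i})$. A *test* accepts or rejects the transcript $(p,o)$, and is *efficient* if it runs in probabilistic polynomial time.

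Put $p_i(1)=p_i$ and $p_i(0)=1-p_i$. The *likelihood* on a set $A$ of days is
$$\Lambda_A=\prod_{i\in A}p_i(o_i),$$
and $\Lambda$ is the likelihood on all days. For the forecasts of $P_N$, we denote $\Lambda_A$ by $N_A[o]$.

A *class* consists of a finite indexed family $\{N_\theta\}$ of natures for each $n$. Its *mixture* $D$ is the distribution of the outcomes when $\theta$ is uniform. The class is *samplable* if $\theta$ ranges over $\{0,1\}^{a}$, where $a=a(n)\le \mathrm{poly}(n)$ is computable in time $\mathrm{poly}(n)$, and $N_\theta(u)$ is computable from $(1^n,\theta,u)$ in polynomial time.

### 2.1 Definitions of Completeness and Soundness

Error bounds are required to hold for all sufficiently large $n$, and constants such as $\gamma$ are rational.

**Definition 2 (Completeness).** *A test is complete (resp., computationally complete) if, for every nature (resp., every efficient nature) $N$, it rejects $P_N$ with negligible probability when the outcomes come from $N$.*

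**Definition 3 (Soundness).** *A test is sound (resp., computationally sound) for a class if it accepts every forecaster (resp., every efficient forecaster) with negligible probability when the outcomes come from the mixture $D$.*

By Markov's inequality, this is the same as asking that each forecaster fail on all but a negligible fraction of the class, as in [CLP13, Definition 7].

**Definition 4 (Strong soundness [CLP13]).** *A test is $(\epsilon,\delta)$-strongly sound for a class if, for every member $N$ and every forecaster, the following event has probability at most $\epsilon$: the test accepts, and the average over days of $2|p_i-N(o_{<i})|$ exceeds $\delta$.*

### 2.2 An Exchange Lemma

The *affinity* of two distributions is $\rho(D,N)=\sum_o\sqrt{D[o]N[o]}$. The next lemma is a form of the cut-and-paste property from communication complexity [BJKS04].

**Lemma 1.** *Let $D$ be a distribution on $\{0,1\}^n$ and $N$ a nature. Let $H$ draw the first $m$ outcomes from $D$ and the rest by running $N$. Then for every event $E$,*
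$$\rho(D,N)\le\sqrt{H[E]}+\sqrt{1-D[E]}.$$

*Proof.* Let $H'$ draw the first $m$ outcomes from $N$ and the rest from the conditional distribution of $D$, defined arbitrarily after null histories. Then $D[o]N[o]=H[o]H'[o]$ for every $o$. By Cauchy–Schwarz, the terms with $o\in E$ contribute at most $\sqrt{H[E]}$, and the others contribute at most $\sqrt{1-D[E]}$. ∎

## 3. A SOUND TEST FROM ONE-WAY FUNCTIONS

**Theorem 5.**

1. *Suppose one-way functions exist, and let $\gamma\in(0,1)$. There are a samplable class and an efficient deterministic test that is computationally complete and sound for that class, with both errors at most $2^{-n^{1-\gamma}}$.*
2. *Suppose one-way functions do not exist. Then no computationally complete test, efficient or not, is computationally sound for any samplable class.*

We first isolate what is needed from one block of days, in a form that we reuse in Section 4.

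**Definition 5.** *A gadget specifies, for each $k$, a length $\ell=\mathrm{poly}(k)$, a set of days $A\subseteq[\ell]$, an integer $c\le\ell$, a set $S\subseteq\{0,1\}^\ell$, and a map $G:\{0,1\}^c\to S$. The values $\ell,A,c$ and membership in $S$ are computable in time $\mathrm{poly}(k)$. For some integer polynomial $q$, we require:*

*(i) Every $\ell$-day nature $Q$ satisfies $\sum_z Q_A[G(z)]\le1$.*

*(ii) For every polynomial $s$ and all large $k$, every $\ell$-day nature $N$ of size at most $s(k)$ satisfies*
$$\sum_{w\in S:\,N[w]>0}\frac{N[w]}{\sqrt{2^cN_A[w]}}\le1-\frac1{q(k)}.$$

**Lemma 2.** *Given a gadget and $\gamma\in(0,1)$, there are a class of polynomial-size natures and an efficient deterministic test that is computationally complete and sound for it, with both errors at most $2^{-n^{1-\gamma}}$. If $G$ is computable in polynomial time, the class is samplable.*

*Proof.* Let $k=\lceil n^\eta\rceil$, with the constant $\eta>0$ small enough that $\ell q\le n^{\gamma/2}$ for large $n$. Put $m=\lfloor n/\ell\rfloor$ and $t=\lfloor m/q\rfloor$. Then $t\ge 2n^{1-\gamma}$ for large $n$.

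**The class.** For $\theta=(z_1,\dots,z_m)$, the nature $N_\theta$ produces $G(z_1),\dots,G(z_m)$ with certainty, followed by zeros.

**The test.** Split the first $m\ell$ outcomes into blocks $w_1,\dots,w_m$, and let $A_j$ be the copy of $A$ in block $j$.

- Compute $R_j=2^c\Lambda_{A_j}$ for each $j$, and $R=\prod_jR_j$.
- Reject if and only if every $w_j$ lies in $S$ and $R\le2^t$.

**Soundness.** Fix the forecaster's coins and $z_1,\dots,z_{j-1}$. On block $j$ the forecaster is now an $\ell$-day nature, and $z_j$ is still uniform. By (i), the conditional expectation of $R_j$ is at most 1. Hence $\mathbb E[R]\le1$. All blocks lie in $S$, so the test accepts only if $R>2^t$, which has probability at most $2^{-t}$.

**Completeness.** Run $P_N$ against an efficient $N$. Let $Z_j=R_j^{-1/2}$ if $w_j\in S$, and $Z_j=0$ otherwise. This is well defined because $R_j>0$ almost surely.

With the earlier blocks hardwired, $N$ is an $\ell$-day nature of size $\mathrm{poly}(k)$. By (ii), the conditional expectation of $Z_j$ is at most $1-1/q$. Thus
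$$\mathbb E\Big[\prod_jZ_j\Big]\le(1-1/q)^m\le2^{-t}.$$
Rejection implies $\prod_jZ_j=R^{-1/2}\ge2^{-t/2}$. By Markov's inequality, this has probability at most $2^{-t/2}$. ∎

**Proof of Theorem 5, part 1.** Let $f$ be one-way and, without loss of generality, length-preserving. Set $\ell=2k$, $A=[\ell]$, $c=k$ and $G(z)=(f(z),z)$, and let $S$ be the image of $G$. Condition (i) holds because $G$ is injective.

The sum in (ii) equals $\rho(U_S,N)$, where $U_S$ is uniform on $S$. Apply Lemma 1 with $m=k$ and $E=S$. The hybrid $H$ is given $f(z)$ for a uniform $z$ and runs $N$ for $k$ more days. It lands in $S$ exactly when it inverts $f$. So $H[S]$ is negligible, and (ii) holds with $q=2$. Lemma 2 finishes the proof. ∎

For the converse we use the theorem of Impagliazzo and Luby [IL89], in its form for circuits:

> If one-way functions do not exist, then for every polynomial-time $g$ and polynomial $p$ there are polynomial-size randomized circuits $I$ with the following property. For infinitely many $m$ and uniform $\omega\in\{0,1\}^m$, the pairs $(\omega,g(\omega))$ and $(I(g(\omega)),g(\omega))$ are within statistical distance $1/p(m)$.

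Using such an inverter to extrapolate a sequence is an idea of [IL90].

**Proof of Theorem 5, part 2.** The mixture $D$ of a samplable class has an exact polynomial-time sampler, which we may assume uses at least $n$ coins. Let $n'$ be the power of two in $[n,2n)$. Let $g$ take the sampler's coins and an index $i\in[n']$, and output $(1^n,i,o_{<i})$, omitting $o_{<i}$ if $i>n$. An input of arbitrary length is read using the largest $n$ that fits, with surplus bits ignored.

For infinitely many $n$, we obtain an inverter with error at most $1/(4n^2)$. For a history $u$ of length $i-1$, let $\pi(u)$ be the probability that the coins it returns on $(1^n,i,u)$ produce $o_i=1$. Writing $D(u)$ for the true conditional probability, we have
$$\sum_{i=1}^n\mathbb E_{o\sim D}\,|\pi(o_{<i})-D(o_{<i})|\le\frac{n'}{4n^2}\le\frac1{2n}.$$

Estimate $\pi(u)$ by averaging polynomially many trials, their number a power of two. By Hoeffding's inequality and a union bound, some fixed choice of coins is accurate to $1/(2n^2)$ on all histories. Hardwiring it gives an efficient nature $Q$. (For the remaining $n$, let $Q$ be a fair coin.)

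Coupling day by day shows that $Q$ and $D$ are within statistical distance $1/n$. A computationally complete test passes $P_Q$ on outcomes from $Q$. Hence, for infinitely many $n$, it passes $P_Q$ on outcomes from $D$ with probability at least $1-1/n-\mathrm{negl}(n)$. ∎

**The length of the advice.** Suppose that, for some constant $\epsilon>0$, circuits of size $2^{\epsilon k}$ invert $f$ with probability at most $2^{-\epsilon k}$. Take any efficiently computable $k=\omega(\log n)$ with $k\le n/2$, and use a single block with $t=\lfloor\epsilon k/2\rfloor$. The same proof gives errors $2^{-t}$ and $2^{t/2-\epsilon k/2}$, both negligible in $n$. Under this assumption, the $O(\log n)$ advice bound in [CLP13] is exactly tight, even if charlatans are unbounded.

## 4. THE EXACT ASSUMPTION FOR ARBITRARY CLASSES

**Theorem 6.** *The following are equivalent.*

1. *Some language in PSPACE has circuit complexity $k^{\omega(1)}$ on inputs of length $k$.*
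2. *Some efficient test is computationally complete and sound for some class of polynomial-size natures.*

*When they hold, both errors can be made $2^{-n^{1-\gamma}}$ for any $\gamma\in(0,1)$.*

We use Shamir's theorem [Sha92]: every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$. We may take the honest prover to be deterministic, and the message lengths to depend only on the input length.

**Proof that 1 implies 2.** Let $L$ be the hard language, and let $\mathbb F$ be the smallest field of characteristic two with at least $k+2$ elements. Let $\widehat L:\mathbb F^k\to\mathbb F$ be the multilinear extension of $L$ on length $k$. It is computable in polynomial space.

For large $k$, any polynomial-size randomized circuit errs in computing $\widehat L$ at a uniform point with probability at least $1/(3k+3)$. This is the usual self-correction argument [BF90, Lip91]. If the error were smaller, we could evaluate $\widehat L$ at any point with probability $2/3$, by interpolating from $k+1$ points on a random line through it. Amplifying and fixing coins would then give a polynomial-size circuit for $L$ at length $k$.

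A block records the following interaction. The verifier sends a uniform $x\in\mathbb F^k$. The prover answers with $v\in\mathbb F$, and then gives an interactive proof that $v=\widehat L(x)$. The honest prover always succeeds. A polynomial-size prover succeeds with probability at most $1-1/(6k+6)$.

Let $S$ be the set of accepting transcripts. Let $A$ be the positions of the verifier's bits, including $x$, and let $c=|A|$. Let $G(z)$ be the honest transcript when the verifier's bits are $z$.

For (i), note that $Q_A[G(z)]$ is the probability of obtaining $z$ when $Q$ chooses the verifier's bits against the honest prover. These probabilities sum to 1.

For (ii), let $B=[\ell]\setminus A$. By Cauchy–Schwarz, the sum in (ii) is
$$\sum_{w\in S}\sqrt{N[w]}\,\sqrt{2^{-c}N_B[w]}\ \le\ \Big(\sum_{w\in S}2^{-c}N_B[w]\Big)^{1/2}.$$
The last sum is the probability that $N$, acting as the prover, convinces the honest verifier. So (ii) holds with $q=12k+12$, and Lemma 2 applies. ∎

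**Proof that 2 implies 1.** Suppose statement 1 fails, so that every language in PSPACE has polynomial-size circuits at infinitely many lengths. Let $T$ be an efficient, computationally complete test. Call a nature *coarse* if its forecasts are multiples of $4^{-n}$.

We find the coarse nature whose true forecasts are rejected most often. For a full transcript $\tau$, let $V(\tau)$ be the probability that $T$ rejects it. For a partial transcript, put
$$V(\tau)=\max_p\big\{p\,V(\tau,p,1)+(1-p)\,V(\tau,p,0)\big\},$$
where $p$ ranges over the multiples of $4^{-n}$ in $[0,1]$. The recursion has depth $n$ and all values have $\mathrm{poly}(n)$ bits, so it runs in polynomial space.

Let $N^*$ always announce the least maximizing $p$, recomputing its earlier forecasts from the history. By backward induction, $P_{N^*}$ is rejected under $N^*$ with probability $V(\emptyset)$, and no coarse nature has a larger rejection probability.

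Define a language as follows. An input of length $m$ encodes, with padding, a history $u$ for $n=\lfloor m/3\rfloor$ days and an index $j\le 2n$. It asks for bit $j$ of $N^*(u)$. This language is in PSPACE, so $N^*$ has polynomial size for all $n$ in some infinite set $J$. Replacing $N^*$ by a fair coin outside $J$ gives an efficient nature. Therefore $V(\emptyset)$ is negligible along $J$.

Now take any class, and round the conditional probabilities of its mixture $D$ to obtain a coarse nature $Q$. The statistical distance between $Q$ and $D$ is at most $n4^{-n}$. Hence $P_Q$ passes on outcomes from $D$ with probability $1-\mathrm{negl}(n)$ along $J$, and $T$ is not sound. ∎

## 5. ONE TEST FOR IDENTIFIABLE CLASSES

**Definition 6.** *A samplable class is identifiable if a deterministic polynomial-time estimator $\widehat\theta$ has negligible error $\nu=\Pr[\widehat\theta(o)\ne\theta]$, for uniform $\theta\in\{0,1\}^a$ and $o\sim N_\theta$.*

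The test compares the forecaster with the theory estimated in hindsight, charging that theory for its $a$ bits of description. For a threshold $\kappa>0$, the test $T_\kappa$ does the following.

- Compute $W(o)=2^{-a}N_{\widehat\theta(o)}[o]$.
- Reject if and only if $\Lambda\le\kappa W(o)$.

**Theorem 7.** *For an identifiable class with mixture $D$, the following are equivalent.*

*(a) Some test, efficient or not, is computationally complete and computationally sound for the class.*

*(b) The affinity $\rho(D,N)$ is negligible for every efficient nature $N$.*

*(c) There are integers $0\le c(n)\le n$ such that, for $K=n^{c(n)}$, the test $T_K$ is computationally complete and sound, and the test $T_{1/K}$ is complete and computationally sound.*

The tests in (c) are efficient given $c(n)$, which takes $O(\log n)$ bits.

*Proof.* Clearly (c) implies (a).

Assume (a), and let $N$ be efficient. Let $\phi(o)$ be the probability that the test accepts $P_N$ on outcomes $o$. Splitting each term of $\rho$ with weights $\phi$ and $1-\phi$, Cauchy–Schwarz gives
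$$\rho(D,N)\le\sqrt{\mathbb E_D[\phi]}+\sqrt{\mathbb E_N[1-\phi]}.$$
The first term is negligible by soundness and the second by completeness. This proves (b), without using identifiability.

Now assume (b). Let $c(n)$ be the largest $c\in\{0,\dots,n\}$ such that every nature of size at most $n^c$ has affinity at most $n^{-c}$ with $D$. For fixed $c$, the natures attaining the maximum affinity form an efficient sequence, so (b) implies $c(n)\to\infty$. Thus $1/K$ is negligible, and all natures of any given polynomial size eventually have affinity at most $1/K$.

We have $W(o)\le D[o]$ for every $o$, and $\sum_oW(o)=1-\nu$. Hence $D[E]\le\nu+\sum_{o\in E}W(o)$ for every event $E$.

Fix a nature $Q$, and let $B=\{o:Q[o]\le\kappa W(o)\}$ be the event that $T_\kappa$ rejects $P_Q$. On $B$, the value $Q[o]$ is at most both $\kappa W(o)$ and $\sqrt{\kappa Q[o]D[o]}$. Off $B$, the value $W(o)$ is at most both $Q[o]/\kappa$ and $\sqrt{Q[o]D[o]/\kappa}$. Summing gives
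$$Q[B]\le\min\{\kappa,\ \sqrt\kappa\,\rho(D,Q)\},\tag{1}$$
$$1-D[B]\le\nu+\min\{1/\kappa,\ \rho(D,Q)/\sqrt\kappa\}.\tag{2}$$

Inequality (1) bounds the completeness error. Inequality (2), averaged over a forecaster's coins, bounds the soundness error.

For $\kappa=K$, the errors are at most $K^{-1/2}$ for efficient natures and $\nu+1/K$ for all forecasters. For $\kappa=1/K$, they are at most $1/K$ for all natures and $\nu+K^{-1/2}$ for efficient forecasters. This proves (c). ∎

**Corollary 1 (Gaps in estimation).** *Consider an identifiable class, and let $u$ be its first $m(n)$ outcomes. Suppose that, for uniform $\theta$, some function $\theta^*(u)$ equals $\theta$ except with negligible probability, while polynomial-size circuits recover $\theta$ from $u$ only with negligible probability. Then (a)–(c) hold.*

*Proof.* Apply Lemma 1 to an efficient $N$ and the event $E=\{\widehat\theta(o)=\theta^*(u)\}$. Both estimators are almost always right under $D$, so $1-D[E]$ is negligible.

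Extending $u$ by running $N$, and then applying $\widehat\theta$, is an efficient attempt to recover $\theta$ from $u$. It succeeds with probability at least $H[E]-\Pr[\theta^*(u)\ne\theta]$. So $H[E]$ is negligible too, and (b) follows. ∎

**Corollary 2 (Perturbations of any theory).** *Suppose one-way functions exist. Let $M$ be a uniform polynomial-time nature, and let $\gamma\in(0,1/2)$. Some identifiable class satisfies (a)–(c) and has $|N_\theta(u)-M(u)|\le n^{\gamma-1/2}$ for all $\theta$ and $u$.*

*Proof.* Let $\delta$ be the largest power of two not exceeding $n^{\gamma-1/2}$. Put $k=\lfloor n^\gamma\rfloor$ and $d=\lfloor n/(2k)\rfloor$. For $\theta\in\{0,1\}^k$, form $s\in\{0,1\}^n$ by repeating each bit of $(f(\theta),\theta)$ for $d$ days and padding with zeros. Define
$$N_\theta(o_{<i})=(1-\delta)M(o_{<i})+\delta s_i.$$

To decode a bit, sum $o_i-(1-\delta)M(o_{<i})$ over its $d$ days and compare the result with $\delta d/2$. By Azuma's inequality, the error is at most $e^{-\delta^2d/8}=e^{-\Omega(n^\gamma)}$. So the class is identifiable.

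Let $E$ be the event that the decoded pair $(y,z)$ satisfies $f(z)=y$. Then $1-D[E]$ is negligible. The first $kd$ days can be sampled efficiently from $f(\theta)$ alone. Continuing with an efficient $N$ and decoding therefore inverts $f$ with probability at least $H[E]-\mathrm{negl}(n)$. Lemma 1, with $m=kd$, gives (b). ∎

The exponent $1/2$ is optimal. If $M$ is a fair coin and all perturbations are at most $\delta\le 1/2$, each day has affinity at least $1-2\delta^2$. Induction on the days and concavity of $\rho$ give $\rho(D,M)\ge(1-2\delta^2)^n$. For $\delta=O(n^{-1/2})$, this rules out (b), and hence (a).

## 6. FEASIBILITY OF STRONG SOUNDNESS

A *public-coin collision-resistant hash function* is a polynomial-time family $h_r:\{0,1\}^*\to\{0,1\}^k$, indexed by $r\in\{0,1\}^k$, for which polynomial-size circuits given a uniform $r$ find a collision only with negligible probability.

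Fix $\gamma\in(0,1/3]$ and put $k=\lceil n^\gamma\rceil$. For an $n$-day nature $N_\theta$ in a samplable class, the nature $N_\theta^+$ runs for $2k^2+n$ days, in three phases.

1. It tosses $k^2$ fair coins, which form *keys* $r_1,\dots,r_k$.
2. It produces the *digest* $y=(h_{r_1}(\theta),\dots,h_{r_k}(\theta))$.
3. It runs $N_\theta$ from the empty history to produce the *body* $o$.

**Theorem 8.** *Let $h$ be as above. Let $\{N_\theta\}$ be an identifiable class whose estimator errs with probability at most a negligible $\nu$ for every $\theta$. Then some efficient deterministic test is computationally complete and $(\epsilon,\delta)$-strongly sound for $\{N_\theta^+\}$, where*
$$\epsilon=\nu+2^{1-k},\qquad\delta=\frac{4k^2+3\sqrt{kn}}{n}=O\big(n^{(\gamma-1)/2}\big).$$

**The test.** Compute $\widehat\theta=\widehat\theta(o)$ from the body. Reject if and only if all of the following hold.

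- The keys were not predicted: $\Lambda_{\rm keys}\le2^{k-k^2}$.
- The digest equals $(h_{r_1}(\widehat\theta),\dots,h_{r_k}(\widehat\theta))$.
- The body was forecast badly: $\Lambda_{\rm body}\le2^{-k}N_{\widehat\theta}[o]$.

**Proof of completeness.** Let $N$ be any efficient nature, and let $\alpha$ be the probability that its true forecasts are rejected. Run $N$ through the keys and the digest, and then draw two conditionally independent bodies $o,o'$. By Jensen's inequality, both transcripts are rejected with probability at least $\alpha^2$.

Fix the keys, the digest and a value $\theta$. The conditional probability that $o'$ is rejected and has $\widehat\theta(o')=\theta$ is at most $\sum_{o'}2^{-k}N_\theta[o']=2^{-k}$. Let $C$ be the event that both transcripts are rejected and $\widehat\theta(o)\ne\widehat\theta(o')$. Then
$$\Pr[C]\ge\alpha^2-2^{-k}.$$
On $C$, the two estimates collide under every one of the $k$ keys.

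Nature may have chosen weak keys, so we must plant a uniform one. Given a challenge key $r$, choose $j\in[k]$ at random. Run the same experiment with $r_j$ set to $r$, and output the two estimates.

Consider a run in $C$ that had probability $\pi>0$ in the original experiment. Let $\lambda_j$ be the probability that $N$ gives to $r_j$ after $r_1,\dots,r_{j-1}$. By the inequality of arithmetic and geometric means, the probability of this run is now
$$\pi\cdot\frac1k\sum_{j=1}^k\frac{2^{-k}}{\lambda_j}\ \ge\ \pi\Big(\frac{2^{-k^2}}{\prod_j\lambda_j}\Big)^{1/k}\ \ge\ \frac\pi2.$$
The last step uses $\prod_j\lambda_j=\Lambda_{\rm keys}\le2^{k-k^2}$.

Hardwiring the best $j$ gives a polynomial-size circuit that finds a collision in $h_r$ with probability at least $(\alpha^2-2^{-k})/2$. Hence $\alpha$ is negligible. ∎

**Proof of strong soundness.** Fix $\theta$ and the forecaster's coins. On day $i$ of the body, let $q_i=N_\theta(o_{<i})$ and $d_i=2|p_i-q_i|$. Two distributions at $L_1$-distance $d$ have affinity at most $\sqrt{1-d^2/4}\le e^{-d^2/8}$. So each factor of
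$$X=\prod_{i=1}^n\sqrt{\frac{p_i(o_i)}{q_i(o_i)}}\;e^{d_i^2/8}$$
has conditional expectation at most 1, and $\mathbb E[X]\le1$. (This is the standard Hellinger supermartingale; see [Vov87].) The keys are fair coins, so also $\mathbb E[2^{k^2}\Lambda_{\rm keys}]=1$.

Thus, except with probability $\nu+2^{1-k}$, we have
$$\widehat\theta=\theta,\qquad\Lambda_{\rm keys}\le2^{k-k^2},\qquad X\le2^k.$$
The first two conditions for rejection then hold. If the test accepts, it must be that $\Lambda_{\rm body}>2^{-k}N_\theta[o]$, and therefore
$$\exp\Big(\frac18\sum_id_i^2\Big)=X\sqrt{N_\theta[o]/\Lambda_{\rm body}}\le2^{3k/2}.$$
So $\sum_id_i^2\le9k$, and Cauchy–Schwarz gives $\sum_id_i\le3\sqrt{kn}$. The $2k^2$ days before the body add at most $4k^2$ to the total error. ∎

**The bound on Nature is needed.** Let $N_\theta$ simply produce $\theta\in\{0,1\}^n$. For fixed keys, Azuma's inequality and a union bound over digests show that an uninformed forecaster has $\sum_i d_i\ge n/2$, except with probability $2^{k^2}e^{-n/8}$ over $\theta$. Yet a test that is complete for all natures passes the suitably rounded Bayesian forecaster for $\{N_\theta^+\}$. No such test is even $(1/2,1/3)$-strongly sound for this class.
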